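# Counterfactual Conflicts Are Local in the Structural Causal Marginal Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal structural causal models (SCMs) for different causes of one outcome can contradict each other even when each is compatible with all available data. We ask how many models such a contradiction can require. For independent categorical causes, we prove that the answer is essentially bounded. If any $r$ of the models can be merged in a way that fits all datasets, then one joint SCM fits all datasets exactly and reproduces every model up to an error that vanishes as $r$ grows, uniformly in the number of causes. For Boolean variables, the worst-case error is of order $\min\{1,(pr)^{-1/2}\}$, where $p$ bounds the probabilities of the causes' values from below. Locality fails for unbounded outcome domains and for studies with two causes.

## 1 Introduction

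A regulator holds a thousand trials. Each randomises a different treatment, and all record the same outcome. Each trial comes with a counterfactual model, stating for instance what fraction of patients the treatment harms. A trial cannot verify its own model. However, Gresele et al. (2022) showed that the other trials can refute it, because all the models must be marginals of one joint SCM. Suppose that any twenty of the models can be reconciled with each other and with the data of all thousand trials. Could a gross contradiction still be hidden in the full collection?

Gresele et al. (2022, §3.2 and Fig. 2) point out the first case of this issue. With two causes, each model may be compatible with both datasets while the pair is not. With $m$ causes there is a whole hierarchy of such effects, involving pairs, triples, and so on.

> **Local Consistency Problem:** *If any $r$ marginal SCMs can be merged, given all the data, how far can the full collection be from one that can be merged?*

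For marginal problems in general, the distance can stay large however large $r$ is. We show that the structural causal marginal problem with one cause per study behaves differently. A refutation may need all the datasets. But if the collection is wrong by a fixed margin, a refutation needs only a bounded number of the counterfactual models.

**Structure and contributions.** After fixing notation (§2), we formalise the problem (§3.1) and give an example in which an exact contradiction needs arbitrarily many models (§3.2). We then state the locality theorem for arbitrary categorical variables (§3.3) and the optimal rate for Boolean ones (§3.4). We show that the hypotheses are needed (§4) and discuss earlier work (§5) and implications (§6). Complete proofs are in the appendices.

## 2 Categorical Models with Many Causes

Let $X=(X_1,\dots,X_m)$ be the causes of an outcome $Z$. The outcome takes values in a set $\mathcal Z$ of size $k\ge2$, and $X_i$ takes values in $\mathcal X_i=\{0,\dots,|\mathcal X_i|-1\}$ with $|\mathcal X_i|\ge2$.

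**Assumption 1.** The causes are independent, and each takes each of its values with probability at least $p>0$.

In particular, $p\le1/2$ and $|\mathcal X_i|\le1/p$.

We use response functions (Balke & Pearl, 1994) and assume causal sufficiency. A *joint SCM* is thus a random function $h:\prod_i\mathcal X_i\to\mathcal Z$, independent of $X$, with $Z:=h(X)$. A *marginal SCM* for $X_i\to Z$ is a distribution $\mu_i$ on functions $\mathcal X_i\to\mathcal Z$. Marginalising $h$ gives
$$M_i(h):=\text{law of the function } v\mapsto h(v,X_{-i}).$$
We call this function the *line* through $X$ in direction $i$.

Together with the law of $X_i$, the model $\mu_i$ determines the distribution $\mathbb P_{X_iZ}$, which we call the $i$-th *dataset*. A joint SCM *fits the data* if $(X_i,h(X))\sim\mathbb P_{X_iZ}$ for every $i$. Distances between distributions are in total variation, $d_{\rm TV}$.

### 2.1 Boolean Models

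Suppose that $X_i$ and $Z$ are Boolean. Given its dataset, $\mu_i$ is determined by its *counterfactual influence* $\gamma_i$, the probability that the response function is not constant. Two marginal SCMs with the same dataset differ by a multiple of $(1,1,-1,-1)$ on the functions $(0,1,\mathrm{ID},\mathrm{NOT})$. Hence
$$d_{\rm TV}(\mu_i,\mu_i')=|\gamma_i-\gamma_i'|.\tag{1}$$

## 3 The Local Consistency Problem

### 3.1 Local and Global Consistency

**Definition 1 ($r$-wise consistency).** A family $\mu=(\mu_1,\dots,\mu_m)$ is *$r$-wise consistent* if, for every set $R$ of at most $r$ causes, some joint SCM $h$ fits the data and has $M_i(h)=\mu_i$ for all $i\in R$.

**Definition 2 (Defect).** If some joint SCM fits the data, the *defect* of $\mu$ is
$$\operatorname{def}(\mu):=\min_{h\text{ fits the data}}\ \max_i\ d_{\rm TV}\big(M_i(h),\mu_i\big).$$

The defect is zero exactly when $\mu$ is counterfactually consistent in the sense of Gresele et al. In their Fig. 2, the 1-wise consistent families form the blue rectangle and the families of defect zero form the green polytope.

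The defect allows no error in the data. This matters when there are many causes, because most of their effects are then tiny. A small error in each dataset could erase all these effects, even if they jointly determine $Z$.

### 3.2 Worked-Out Example

Take two fair Boolean causes $V_1,V_2$, and Boolean causes $X_1,\dots,X_m$ with $\mathbb P(X_i=1)=p$. Let $S$ be the standardised sum of the $X_i$ and put $\sigma=10S$. The outcome is a function of $(V_1,V_2)$ selected by $\sigma$:

| $\sigma<-3$ | $-3\le\sigma<-1$ | $-1\le\sigma\le1$ | $1<\sigma\le3$ | $3<\sigma$ |
|:-:|:-:|:-:|:-:|:-:|
| $0$ | AND | XNOR or XOR | OR | $1$ |

The choice in the middle column affects neither the datasets nor the marginal SCMs of $V_1$ and $V_2$. These datasets and these two SCMs force the rest of the table.

Now add the hypotheses that $Z$ is increasing in each $X_i$. Pointwise, AND lies below XNOR but not below XOR, and XOR lies below OR while XNOR does not. So every increasing path from the left of the table to the right contains a non-monotone step, and the hypotheses cannot all hold.

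Yet any $r$ of them can hold when $m$ is large. For a set $R$ of $r$ causes, choose XOR exactly when $\sum_{i\notin R}(X_i-p)>0$. The non-monotone steps then occur only in directions outside $R$. Appx. C gives the details.

Thus no fixed $r$ guarantees exact consistency. The defect in this example does, however, shrink as $r$ grows. Our main result says that this always happens.

### 3.3 Conflicts Have Small Witnesses

**Theorem 1.** *For all $k$, $p$ and $\varepsilon\in(0,1]$ there is an integer $r=r(k,p,\varepsilon)$ such that, under Assumption 1, every $r$-wise consistent family has defect at most $\varepsilon$. If the causes are Boolean, one can take*
$$r\le\big(k/(p\varepsilon)\big)^{O(k^2)}.$$

Equivalently, if the defect exceeds $\varepsilon$, then some $r$ or fewer of the models already contradict each other, given the data. The number $r$ depends neither on $m$ nor on the data.

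The proof (Appx. A) has three parts. First, a positive defect has a linear programming certificate. Its multipliers for the data constraints may be huge, but they can be replaced by one bounded penalty that is insensitive to all but a few causes.

Second, we merge the models of a bounded set of causes. This set contains the causes on which the certificate puts most weight, together with representatives of each frequent type of model.

Third, we transfer the counterfactual behaviour of the representatives to almost all other causes, without raising the penalty by much. The resulting joint SCM bounds the value of the certificate.

### 3.4 The Optimal Rate for Boolean Models

Let $\mathcal E(r,p)$ be the supremum of the defect over all $m$ and all $r$-wise consistent families with Boolean causes and a Boolean outcome that satisfy Assumption 1.

**Theorem 2.** *For all $r\ge1$ and $0<p\le1/2$,*
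$$10^{-6}\min\Big\{1,\frac1{\sqrt{pr}}\Big\}\ \le\ \mathcal E(r,p)\ \le\ \min\Big\{1,\frac1{2\sqrt{p(1-p)\,r}}\Big\}.$$

So in the Boolean setting, $\Theta(1/(p\varepsilon^2))$ models are sufficient, and sometimes necessary, to expose a defect larger than a small $\varepsilon$. For trials with equally likely arms, $r$-wise consistency implies that all counterfactual influences can be matched simultaneously to within $1/\sqrt r$. The upper bound is proved in Appx. B. The lower bound (Appx. C) is a quantitative form of §3.2.

## 4 Limitations and Extensions

**The hypotheses are needed.** By Theorem 2, neither the tolerance $\varepsilon$ nor the dependence on $p$ can be removed from Theorem 1. Three other natural strengthenings also fail (proof in Appx. D). In part (b), Definitions 1 and 2 are read with marginal SCMs on pairs of causes.

**Proposition 3.** *For every $r$, there are families with fair Boolean causes and the following properties.*

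*(a) (Large outcome domains.) The family is $r$-wise consistent and has defect at least $1/30$, with $k$ depending on $r$.*

*(b) (Two causes per study.) The outcome is Boolean, each marginal SCM has two causes, and the family is $r$-wise consistent with defect at least $1/3$.*

*(c) (Using only $r$ datasets.) The outcome is Boolean, some joint SCM fits the data, and any $r$ models are the marginals of a joint SCM if the other datasets are ignored. Yet the defect is at least $1/2$.*

**What remains open.** For causes with three or more values, one step of the proof uses compactness, so we obtain no explicit $r$. For Boolean causes and $k\ge3$, we do not know the optimal exponent. Finally, Theorem 1 bounds the number of models in a conflict. It does not give an efficient way to check them against all the data.

## 5 Related Work

The problem setting is due to Gresele et al. (2022). They prove that, for two Boolean causes with compatible data, the two models of least counterfactual influence can always be merged. A many-cause version follows from the theorem on monotone marginals of Gutmann et al. (1991); see also Gershkov et al. (2013). These results concern one special family of models, whereas Theorem 1 applies to all families.

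Sani et al. (2023) derive bounds on probabilities of causation and information-theoretic necessary conditions in the same setting. Zeitler & Silva (2022) use local consistency of marginal causal models to obtain outer bounds on treatment effects. Qi & Xiong (2026) study separately sharp causal bounds that fail to compose. We know of no earlier guarantee that local counterfactual consistency implies approximate global consistency.

Theorem 1 is an approximate Helly theorem. Adiprasito et al. (2020) proved a dimension-free theorem of this kind for Euclidean space. Our Boolean upper bound reduces to their argument, because in that case the problem can be expressed through $\mathbb P_{Z|X}$ alone. In general we must work with distributions over response functions, whose geometry is that of $\ell_1$. There the Helly bounds necessarily depend on the dimension (Ivanov, 2026; Ivanov & Kadets, 2026), which here is doubly exponential in $m$. Proposition 3(b) confirms that convexity alone cannot yield Theorem 1.

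Several ingredients are standard. Lemma 5 is the usual bound on the influences of a threshold function (see O'Donnell, 2014). The choice of scale in Appx. A is a pigeonhole step of the kind used in regularity lemmas. Proposition 3(a,b) uses the high-girth obstruction familiar from Max-Cut integrality gaps (see Charikar et al., 2009), and part (c) uses the argument of Chow (1961).

## 6 Discussion

**Data and hypotheses accumulate differently.** Many weak statistical effects can jointly refute a counterfactual model by a fixed margin, although no bounded number of them can (Proposition 3(c)). Counterfactual hypotheses do not accumulate in this way. Once the data are taken into account, any conflict of fixed size has a witness among boundedly many hypotheses.

**Capacity restrictions.** Following Janzing (2018), Gresele et al. (2022, §5) suggest restricting the capacity of the response functions, so that a large joint SCM becomes falsifiable from small marginals. Theorem 1 gives a complementary guarantee that needs no such restriction. It holds for arbitrary response functions and limits how many counterfactual assumptions a refutation has to invoke.

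**Concluding remarks.** Separately admissible counterfactual models need not be jointly admissible, and no fixed number of models suffices to decide exact consistency. Up to a fixed tolerance, however, checking subfamilies of bounded size is enough.

## Appendix A: Proof of Theorem 1

We use three lemmas, proved in Appxs. A.1–A.3.

A *ramp* is a function $c(x)=g\big(\sum_i u_i(x_i)\big)$, where the $u_i$ are real-valued and $g:\mathbb R\to[0,1]$ is nondecreasing. Write
$$I_i(c):=\mathbb E\big[\max_v c(v,X_{-i})-\min_v c(v,X_{-i})\big].$$

**Lemma 4 (Bounded certificate).** *Suppose that some joint SCM fits the data. There are weights $\beta_i\ge0$ with $\sum_i\beta_i\le1$, functions $\varphi_i:\mathcal Z^{\mathcal X_i}\to[0,1]$, and ramps $c_{zz'}$ for $z,z'\in\mathcal Z$, with the following property. Put*
$$\Phi(h):=\sum_i\beta_i\big(\mathbb E_{M_i(h)}\varphi_i-\mathbb E_{\mu_i}\varphi_i\big),\qquad \psi(x,z):=\max_{z'}c_{zz'}(x),\qquad\Psi(h):=\mathbb E\,\psi(X,h(X)).$$
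*Then for every joint SCM $h$, whether or not it fits the data, and every $h^\circ$ that fits the data,*
$$\operatorname{def}(\mu)\le\Phi(h)+\frac{\Psi(h)-\Psi(h^\circ)}p.\tag{2}$$

**Lemma 5 (Ramps).** *Every ramp satisfies $\sum_iI_i(c)^2\le1/(2p)$.*

**Lemma 6 (Copying).** *Fix $N$, $p$, $\delta>0$ and a finite set $\mathcal T$. The following holds for all sufficiently large $s$.*

*Let $Y=(Y_j)_{j\in R}$ satisfy Assumption 1, where $R$ is a disjoint union of at most $N$ groups $R_\tau$ of size $s$, and the variables in $R_\tau$ have a common domain $\mathcal Y_\tau$. Let $t$ be a $\mathcal T$-valued function of $Y$. Write $\pi$ for the law of $t(Y)$, and $\nu_\tau:=s^{-1}\sum_{j\in R_\tau}M_j(t)$.*

*Then for any disjoint finite sets $B_\tau$ there is a random function $G:\prod_\tau\mathcal Y_\tau^{B_\tau}\to\mathcal T$ such that, for every $x$:*

*(i) the law of $G(x)$ is within $\delta$ of $\pi$;*

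*(ii) for every $\tau$ and $i\in B_\tau$, the law of $v\mapsto G(v,x_{-i})$ is within $\delta$ of $\nu_\tau$.*

*If all the $\mathcal Y_\tau$ are Boolean, $s=\lceil1/(p\delta^2)\rceil$ suffices for every $N$ and $\mathcal T$.*

**Proof of Theorem 1.** Put $\delta:=p\varepsilon/(k^2+4)$.

*Choice of $r$.* For each possible domain size of a cause, partition the simplex of marginal SCMs into finitely many cells of diameter at most $\delta$. Let $N$ be the total number of cells. The *type* of cause $i$ is the cell containing $\mu_i$.

For $n\ge0$, choose $s(n)$ so that Lemma 6 holds for all $\mathcal T$ with $|\mathcal T|\le k^{\lfloor1/p\rfloor^n}$. Define
$$e(n):=\Big\lceil Ns(n)+\frac{k^4}{2p}\Big(\frac{N^2s(n)^2}{\delta^2}+\frac1{\delta^4}\Big)\Big\rceil,\qquad n_0:=0,\qquad n_{l+1}:=n_l+e(n_l),$$
and set $r:=n_{\lceil1/\delta\rceil}$.

For Boolean causes, we may take $N\le(k^2/\delta+1)^{k^2}$ and $s(n)=\lceil1/(p\delta^2)\rceil$. Then $e(n)$ does not depend on $n$, and $r=\lceil1/\delta\rceil e(0)$ satisfies the stated bound.

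Let $\mu$ be $r$-wise consistent. We may assume $m>r$. Take the certificate from Lemma 4.

*Step 1: heavy causes.* Order the causes so that $\beta_1\ge\beta_2\ge\cdots$. One of the disjoint intervals $(n_l,n_{l+1}]$, $0\le l<\lceil1/\delta\rceil$, has total weight at most $\delta$. Fix this $l$, and write $H:=\{1,\dots,n_l\}$, $s:=s(n_l)$ and $e:=e(n_l)$. By the ordering,
$$\text{any set of at most } e \text{ causes outside } H \text{ has total weight at most } \delta.\tag{3}$$

*Step 2: representatives.* Call $i\notin H$ *quiet* if $\sum_{z,z'}I_i(c_{zz'})\le\delta/(Ns)$. By Lemma 5 and the Cauchy–Schwarz inequality,
$$\sum_i\Big(\sum_{z,z'}I_i(c_{zz'})\Big)^2\le \frac{k^4}{2p}.$$
So at most $k^4N^2s^2/(2p\delta^2)$ causes outside $H$ are not quiet.

For each type $\tau$ with at least $s$ quiet causes, let $B_\tau$ be the set of these causes, and choose $R_\tau\subseteq B_\tau$ of size $s$. Put $B:=\bigcup B_\tau$ and $R:=\bigcup R_\tau$, and let $O$ be the complement of $H\cup R$.

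Since $|H\cup R|\le n_l+Ns\le r$, there is an $h^\circ$ that fits the data and has $M_j(h^\circ)=\mu_j$ for all $j\in H\cup R$.

*Step 3: a coarse summary of the other causes.* Define
$$\bar c_{zz'}(x_O):=\mathbb E\,c_{zz'}(X_H,X_R,x_O),\qquad A(x_O):=\big(\lfloor\bar c_{zz'}(x_O)/\delta\rfloor\big)_{z,z'}.$$
Because $c_{zz'}$ is a ramp, the difference $c_{zz'}(\cdot,x_O)-c_{zz'}(\cdot,x_O')$ never takes both signs. Therefore, whenever $A(x_O)=A(x'_O)$,
$$\mathbb E\big|c_{zz'}(X_H,X_R,x_O)-c_{zz'}(X_H,X_R,x_O')\big|=\big|\bar c_{zz'}(x_O)-\bar c_{zz'}(x'_O)\big|\le\delta.\tag{4}$$

Let $\alpha_i$ be the probability that $A$ is not constant on the line through $X$ in direction $i$. Each function $\delta\lfloor\bar c_{zz'}/\delta\rfloor$ is again a ramp, and its values are multiples of $\delta$. Hence
$$\alpha_i\le\delta^{-1}\sum_{z,z'}I_i\big(\delta\lfloor\bar c_{zz'}/\delta\rfloor\big).$$
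As in Step 2, this gives $\sum_i\alpha_i^2\le k^4/(2p\delta^2)$. So at most $k^4/(2p\delta^4)$ causes have $\alpha_i>\delta$.

Call $i$ *regular* if $i\in B$ and $\alpha_i\le\delta$. A cause outside $H$ that is not regular is either not quiet, or quiet and of a type with fewer than $s$ quiet causes, or has $\alpha_i>\delta$. There are at most $e$ such causes. By (3), their total weight is at most $\delta$.

*Step 4: a new joint SCM.* For each value $a$ of $A$, draw $X_O^a$ from the law of $X_O$ given $A(X_O)=a$, independently of $X$ and $h^\circ$. Let $\mathcal T$ be the set of functions $\prod_{j\in H}\mathcal X_j\to\mathcal Z$.

Given $h^\circ$ and the $X_O^a$, apply Lemma 6 to each function
$$t_a:\ x_R\mapsto h^\circ(\cdot,x_R,X_O^a)\in\mathcal T,$$
with groups $R_\tau$ and sets $B_\tau$. This yields random functions $G_a$, which we draw independently of $X$. Define
$$h(x):=G_{A(x_O)}(x_B)(x_H).$$

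To analyse $h$, let $Y$ be an independent copy of $X_R$, and put
$$X'_O:=X_O^{A(X_O)},\qquad X':=(X_H,Y,X'_O).$$
Then $X'$ has the law of $X$ and is independent of $h^\circ$. Moreover, $A(X'_O)=A(X_O)$.

We apply Lemma 6 conditionally on $X$, $h^\circ$ and the $X_O^a$. This is legitimate because its conclusions hold at every point $x$.

*Step 5: the marginals of $h$.* By Lemma 6(i), the conditional law of the function $h(\cdot,X_R,X_O)\in\mathcal T$ is within $\delta$ of that of $h^\circ(\cdot,Y,X'_O)$. For $j\in H$, restrict both functions to the line through $X_H$ in direction $j$ and average. This gives $d_{\rm TV}(M_j(h),\mu_j)\le\delta$.

Now let $i\in B_\tau$ be regular. Except with probability $\alpha_i\le\delta$, the line of $h$ through $X$ in direction $i$ equals
$$v\mapsto G_{A(X_O)}(v,X_{B\setminus\{i\}})(X_H).$$
By Lemma 6(ii), the law of this function is within $\delta$ of the law of the line of $h^\circ$ through $X'$ in a uniformly random direction $j\in R_\tau$. The latter law is $s^{-1}\sum_{j\in R_\tau}\mu_j$. It is within $\delta$ of $\mu_i$, because all these causes have the same type. Hence $d_{\rm TV}(M_i(h),\mu_i)\le3\delta$.

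The remaining causes have total weight at most $\delta$, so
$$\Phi(h)\le4\delta.\tag{5}$$

*Step 6: the penalty of $h$.* By Lemma 6(i) again,
$$\Psi(h)\le\delta+\mathbb E\,\psi(X,h^\circ(X'))\le\delta+\Psi(h^\circ)+\sum_{z,z'}\mathbb E\big|c_{zz'}(X)-c_{zz'}(X')\big|.$$
We pass from $X$ to $X'$ in two stages. First replace $X_R$ by $Y$, one coordinate at a time. This contributes at most $\sum_{j\in R}\sum_{z,z'}I_j(c_{zz'})\le\delta$, because the representatives are quiet. Then replace $X_O$ by $X'_O$. By (4), this contributes at most $k^2\delta$, because $(X_H,Y)$ is independent of $(X_O,X_O')$. Thus
$$\Psi(h)-\Psi(h^\circ)\le(k^2+2)\delta.\tag{6}$$

Substituting (5) and (6) into (2), and using $p\le1/2$, we obtain
$$\operatorname{def}(\mu)\le4\delta+(k^2+2)\delta/p\le(k^2+4)\delta/p=\varepsilon.\qquad\square$$

### A.1 Proof of Lemma 4

The quantity $\max_i d_{\rm TV}(M_i(h),\mu_i)$ is the maximum of $\sum_i(\mathbb E_{M_i(h)}\theta_i-\mathbb E_{\mu_i}\theta_i)$ over the compact convex set of tuples of functions $\theta_i\ge0$ with $\sum_i\|\theta_i\|_\infty\le1$. The laws of joint SCMs that fit the data form a polytope. By the minimax theorem, there are $\theta_i=\beta_i\varphi_i$ such that $\Phi\ge\operatorname{def}(\mu)$ on this polytope.

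Fitting the data consists of linear equations for the probabilities $\mathbb P(X_i=v,\,h(X)=z)$. Linear programming duality therefore gives a function $L(x,z)=\sum_iw_i(x_i,z)$ such that, for every joint SCM $h$,
$$\Phi(h)-\mathbb E L(X,h(X))+\mathbb E L(X,h^\circ(X))\ge\operatorname{def}(\mu).$$
The last expectation is the same for all $h^\circ$ that fit the data. With $\rho(x,z):=\max_{z'}L(x,z')-L(x,z)\ge0$, the inequality becomes
$$\Phi(h)+\mathbb E\rho(X,h(X))-\mathbb E\rho(X,h^\circ(X))\ge\operatorname{def}(\mu).\tag{7}$$

Given $h$, form $h'$ by replacing $h(x)$ with a maximiser of $L(x,\cdot)$ wherever $\rho(x,h(x))>1/p$. Let $b:=\mathbb P(\rho(X,h(X))>1/p)$. The lines of $h$ and $h'$ in direction $i$ differ with probability at most
$$\sum_v\mathbb P\big(h(X)\ne h'(X)\mid X_i=v\big)\le b/p.$$
Hence $\Phi(h')\le\Phi(h)+b/p$, and so
$$\Phi(h')+\mathbb E\rho(X,h'(X))\le\Phi(h)+\mathbb E\min\{\rho(X,h(X)),1/p\}.$$

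Let $c_{zz'}(x)$ be $p\,(L(x,z')-L(x,z))$ clipped to $[0,1]$. This is a ramp, and $\psi=\min\{p\rho,1\}$. Applying (7) to $h'$ and using $\mathbb E\rho(X,h^\circ(X))\ge\Psi(h^\circ)/p$ gives (2). $\square$

### A.2 Proof of Lemma 5

On every line in direction $i$, the maximum of $c$ is attained at a fixed maximiser $v^+$ of $u_i$, and the minimum at a fixed minimiser $v^-$. Thus
$$I_i(c)=\mathbb E[c\mid X_i=v^+]-\mathbb E[c\mid X_i=v^-].$$
Both values have probability at least $p$, so $\operatorname{Var}\mathbb E[c\mid X_i]\ge pI_i(c)^2/2$. By independence, $\sum_i\operatorname{Var}\mathbb E[c\mid X_i]\le\operatorname{Var}c\le1/4$. $\square$

### A.3 Proof of Lemma 6

Let $J$ be uniform on $R_\tau$, and write $Y^{J\to v}$ for $Y$ with coordinate $J$ reset to $v$. Then $\nu_\tau$ is the law of $v\mapsto t(Y^{J\to v})$.

With respect to the law of $Y$, the law of $Y^{J\to v}$ has density
$$s^{-1}\sum_{j\in R_\tau}\frac{\mathbb 1\{y_j=v\}}{\mathbb P(Y_j=v)}.$$
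This density has mean 1 and variance at most $1/(ps)$. Hence
$$d_{\rm TV}(Y^{J\to v},Y)\le\frac1{2\sqrt{ps}}.\tag{8}$$

*Boolean domains.* Let $s=\lceil1/(p\delta^2)\rceil$, and restrict the pair $(Y^{J\to0},Y^{J\to1})$ to the group $R_\tau$. By (8), we can alter each member of the pair with probability at most $\delta/2$ so that it has exactly the law of $Y_{R_\tau}$.

Let $W_\tau(0),W_\tau(1),\dots$ be a stationary Markov chain whose consecutive states have the law of the altered pair. Take these chains independent for different $\tau$, and set
$$G(x):=t\Big(\big(W_\tau(\textstyle\sum_{i\in B_\tau}x_i)\big)_\tau\Big).$$
Then $G(x)\sim\pi$ for every $x$. Changing $x_i$ from 0 to 1 advances one chain by one step, which gives (ii).

*General domains.* We first treat sets $B_\tau$ of a fixed size $b$. For each $i\in B_\tau$, draw $J_i$ uniformly from $R_\tau$, all independently. Let $\tilde G(x)$ be the value of $t$ at the point obtained from $Y$ by resetting each coordinate $J_i$ to $x_i$, in a fixed order.

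Each reset is a Markov kernel, so it does not increase total variation. By (8) and the triangle inequality, the law of $\tilde G(x)$ is within $Nb/(2\sqrt{ps})$ of $\pi$. Except with probability $b/s$, the index $J_i$ differs from all the other indices, and then its reset may be performed last. So every line of $\tilde G$ in a direction $i\in B_\tau$ has law within $Nb/(2\sqrt{ps})+b/s$ of $\nu_\tau$. For fixed $b$, both errors tend to zero as $s\to\infty$.

It remains to make $s$ independent of $b$. Suppose that there are counterexamples $(Y,t)$ to the lemma for arbitrarily large $s$. Pass to a subsequence along which the number of groups and their domains are fixed, and along which $(\pi,(\nu_\tau)_\tau)$ converges to some $(\pi^*,(\nu^*_\tau)_\tau)$.

For each $b$, the laws of the functions $\tilde G$ lie in one finite-dimensional simplex, so they have a limit point. It is the law of a random function $G^b$ whose values all have law $\pi^*$ and whose lines in the directions of $B_\tau$ all have law $\nu^*_\tau$. Fixing surplus coordinates of $G^b$ preserves this property, so sets $B_\tau$ of any sizes are covered.

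Far enough along the subsequence, $\pi$ and all the $\nu_\tau$ are within $\delta$ of their limits. The functions $G^b$ then satisfy (i) and (ii) for that counterexample, a contradiction. $\square$

## Appendix B: Proof of the Upper Bound in Theorem 2

Let $Q$ be the set of kernels $q(x)=\mathbb P(Z=1\mid X=x)$ that fit the data. It is a compact convex subset of $L^2(\mathbb P_X)$. Writing $q_v:=q(v,X_{-i})$, define
$$\ell_i(q):=\mathbb E|q_1-q_0|,\qquad u_i(q):=1-\mathbb E|q_0+q_1-1|.$$
By the Fréchet bounds, every joint SCM with kernel $q$ has its $i$-th counterfactual influence in $[\ell_i(q),u_i(q)]$.

*All values in these intervals can be attained simultaneously.* Let $U$ be uniform on $[0,1]$ and let $D$ be a set of causes. Put
$$h(x):=\begin{cases}\mathbb 1\{U\le q(x)\}&\text{if }\sum_{i\in D}x_i\text{ is even},\\ \mathbb 1\{1-U\le q(x)\}&\text{otherwise.}\end{cases}$$
This SCM has kernel $q$. Its $i$-th influence is $u_i(q)$ for $i\in D$ and $\ell_i(q)$ for $i\notin D$. Choosing $D$ at random, with suitable inclusion probabilities, gives any prescribed values in between.

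*Finding a kernel.* The sets
$$K_i:=\{q\in Q:\ell_i(q)\le\gamma_i\le u_i(q)\}$$
are closed and convex, and any $r$ of them intersect. We now use the dimension-free Helly principle of Adiprasito et al. (2020), and include the short argument.

Put $\eta:=1/(2\sqrt r)$ and $C_0:=Q$. Let $q^t$ be the point of $C_t$ nearest to the constant function $1/2$. If $q^t$ is farther than $\eta$ from some $K_i$, put $C_{t+1}:=C_t\cap K_i$, which is nonempty for $t<r$. The projection inequality gives
$$\|q^{t+1}-\tfrac12\|^2\ge\|q^t-\tfrac12\|^2+\|q^{t+1}-q^t\|^2>\|q^t-\tfrac12\|^2+\eta^2.$$
All these squared norms are at most $1/4=r\eta^2$, so the process stops after fewer than $r$ steps. Hence some $q\in Q$ is within $\eta$ of every $K_i$.

*Conclusion.* If $q$ changes by a function $f$, then $\ell_i$ and $u_i$ change by at most
$$\mathbb E|f(0,X_{-i})|+\mathbb E|f(1,X_{-i})|\le\frac{\|f\|}{\sqrt{p(1-p)}},$$
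by the Cauchy–Schwarz inequality. So each $\gamma_i$ is within $\eta/\sqrt{p(1-p)}$ of $[\ell_i(q),u_i(q)]$. Attain the nearest points of these intervals simultaneously and apply (1). $\square$

## Appendix C: The Example of §3.2 and the Lower Bound in Theorem 2

Put
$$\Delta:=\big(mp(1-p)\big)^{-1/2},\qquad S:=\Delta\sum_i(X_i-p),\qquad\sigma:=10S.$$
Assume that $\Delta\le1/20$ and $m\ge10^5r$. Switching on one $X_i$ then raises $\sigma$ by at most $1/2$. For a set $D$ of indices, write $S_D:=\Delta\sum_{i\in D}(X_i-p)$.

We construct an $r$-wise consistent family with defect greater than $\Delta/1000$. To deduce the lower bound, use it with $r':=\max\{r,\lceil1/p\rceil\}$ in place of $r$ and with $m=10^5r'$. Then $\Delta\le1/20$, and $pr'\le\frac32\max\{1,pr\}$ gives $\Delta/1000\ge10^{-6}\min\{1,(pr)^{-1/2}\}$.

### C.1 Local Consistency

For a set $R$ of $r$ of the causes $X_i$, let $h_R$ follow the table in §3.2. In the middle column it uses XOR if $S_{R^c}>0$ and XNOR otherwise.

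XOR and XNOR have the same mean and induce the same marginal SCMs for $V_1$ and $V_2$. So all the $h_R$ have the same datasets and the same marginal SCMs for $V_1,V_2$. By symmetry, $M_i(h_R)$ is the same for all $R$ and all $i\in R$. Assign this marginal SCM to every $X_i$. The resulting family of $m+2$ models is $r$-wise consistent.

Let $d_0$ be the probability of NOT in the model assigned to $X_i$. For $i\in R$, switching on $X_i$ can decrease $h_R$ only through one of two transitions:

- AND $\to$ XOR, which requires $S_{R^c}>0$ and hence $S_{R\setminus\{i\}}<-1/20$;
- XNOR $\to$ OR, which requires $S_{R^c}\le0$ and hence $S_{R\setminus\{i\}}>1/20$.

Given $X_{R\setminus\{i\}}$, at most one of these is possible, and it requires one specific value of $S_{R^c}$.

A binomial variable of variance $w$ has atoms of size at most $\sqrt{\pi/(8w)}$. This follows by Fourier inversion, since its characteristic function has modulus at most $e^{-2w\theta^2/\pi^2}$ for $|\theta|\le\pi$. So the atoms of $S_{R^c}$ have size at most $\Delta$. Chebyshev's inequality now gives
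$$d_0\le\Delta\,\mathbb P\big(|S_{R\setminus\{i\}}|>1/20\big)\le400(r/m)\Delta\le0.004\,\Delta.\tag{9}$$
If $r\Delta\le1/20$, then $d_0=0$. This is the monotone case described in §3.2.

### C.2 Global Inconsistency

Suppose that $h$ fits the data and that all its marginals are within $\varepsilon:=\Delta/1000$ of the assigned ones. Let $T:=h(\cdot,\cdot,X)$, a random Boolean function of $(V_1,V_2)$.

*The table is nearly forced.* Give $T$ the score
$$F(T,\sigma):=\sum_{j=1}^2\big(\mathrm{ACE}_j(T)+2\gamma_j(T)\big)+2\sigma(2\bar T-1).$$
Here $\mathrm{ACE}_j(T)$ and $\gamma_j(T)$ are the average causal effect and the counterfactual influence of $V_j$ in $T$, and $\bar T$ is the mean of $T$. The scores are as follows.

| $0$ | AND | XNOR, XOR | OR | $1$ | the other ten functions |
|:-:|:-:|:-:|:-:|:-:|:-:|
| $-2\sigma$ | $3-\sigma$ | $4$ | $3+\sigma$ | $2\sigma$ | at most $\max\{3,2+\lvert\sigma\rvert\}$ |

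The maximum score is $F^*(\sigma)=\max\{4,3+|\sigma|,2|\sigma|\}$, and every $h_R$ attains it everywhere.

The expected score is the sum of the two average causal effects, twice the two influences, and $2\mathbb E[\sigma(2Z-1)]$. All these terms except the influences are fixed by the data. Therefore $\mathbb E[F^*-F]\le4\varepsilon$.

Call $(T,\sigma)$ *bad* if $F^*-F\ge1/2$, and *good* otherwise. The probability $b$ of being bad satisfies $b\le8\varepsilon\le0.0004$. At a good point, $T$ is one of the six named functions, and

- $T=0$ implies $\sigma<-5/2$, and $T=1$ implies $\sigma>5/2$;
- $T=$ AND implies $\sigma<-1/2$, and $T=$ OR implies $\sigma>1/2$;
- $T\in\{\text{XOR},\text{XNOR}\}$ implies $|\sigma|<3/2$.

*Many steps cross between the two halves of the table.* Let $\xi:=\mathbb 1\{T\in\{\text{XOR},\text{OR},1\}\}$. At good points with $|S|\ge0.15$, we have $\xi=\mathbb 1\{S>0\}$.

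Since $\mathbb ES^2=1$ and $\mathbb ES^4\le3+\Delta^2\le4$, Hölder's inequality gives $\mathbb E|S|\ge1/2$. Hence
$$\mathbb E[\xi S]\ge\tfrac12\mathbb E|S|-0.15-\sqrt b\ge0.1-\sqrt b.\tag{10}$$

*Crossing steps are not monotone.* Suppose that switching on $X_i$ moves between two good points and changes $\xi$ from 0 to 1. Since $\sigma$ rises by at most $1/2$, the transition is AND $\to$ XOR, XNOR $\to$ XOR or XNOR $\to$ OR. Each of these decreases the outcome for at least one of the four values of $(V_1,V_2)$.

Under $M_i(h)$, the probability of NOT is at most $d_0+\varepsilon$. Thus
$$\mathbb E[\xi\mid X_i=1]-\mathbb E[\xi\mid X_i=0]\le4(d_0+\varepsilon)+\mathbb P(\text{bad}\mid X_i=0)+\mathbb P(\text{bad}\mid X_i=1).$$

Average this inequality over $i$. The left side becomes $\Delta\,\mathbb E[\xi S]$. The last two terms on the right become
$$2b+(1-2p)\Delta\,\mathbb E[\mathbb 1_{\rm bad}S]\le2b+\Delta\sqrt b.$$
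With (9) and (10), we obtain
$$0.06\,\Delta\le\Delta(0.1-2\sqrt b)\le4d_0+4\varepsilon+2b\le0.036\,\Delta,$$
a contradiction. $\square$

## Appendix D: Proof of Proposition 3

For (a) and (b), take a graph with no cycle of length at most $r$, in which every cut contains at most $2/3$ of the edges.

Such graphs exist. Lubotzky et al. (1988) construct 42-regular graphs of arbitrarily large girth whose adjacency eigenvalues are all at least $-2\sqrt{41}$. In these graphs, a cut contains at most a fraction $\frac12(1+2\sqrt{41}/42)<2/3$ of the edges.

Place a fair Boolean cause at each vertex, and let $E$ be the edge set. For a joint SCM $h$, let $W$ be the random set of vertices $i$ for which flipping $X_i$ changes $h(X)$. Averaging over edges shows that some edge is cut by $W$ with probability at most $2/3$.

**Part (a).** Let $\mathcal Z=S_3^E$, where $S_3$ is the symmetric group, and let $a=(12)$ and $b=(23)$. Order the vertices. Let $g_i$ act on $\mathcal Z$ by left multiplication in each coordinate $e\ni i$: by $a$ if $i$ is the smaller endpoint of $e$, and by $b$ otherwise. Each $g_i$ is an involution without fixed points.

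Under $\mu_i$, the value $f(0)$ is uniform on $\mathcal Z$. Independently, $f(1)$ equals $f(0)$ or $g_if(0)$, each with probability $1/2$. All datasets therefore say that $Z$ is uniform and independent of $X_i$.

Any $r$ vertices induce a forest. Colour it properly with two colours, let $D$ be a uniformly chosen colour class, and put
$$Z:=\Big(\prod_{i\in D}g_i^{X_i}\Big)U,$$
with $U$ uniform on $\mathcal Z$. The $g_i$ with $i\in D$ commute, since they act on disjoint coordinates. This SCM fits the data and has the required $r$ marginals.

Conversely, suppose that all marginals of $h$ are within $\varepsilon$ of the $\mu_i$. Fix an edge $e=\{i,j\}$ with $i<j$, and consider the square through $X$ in directions $i$ and $j$. With probability at least $1-4\varepsilon$, along each of its four sides $h$ either stays constant or changes by the corresponding $g_i$ or $g_j$.

Suppose that this holds and that $i,j\in W$. Let $z$ be the $e$-coordinate of $h(X)$. The $e$-coordinate at the opposite corner must lie in $\{az,baz\}\cap\{bz,abz\}$, which is empty. Hence $\mathbb P(i,j\in W)\le4\varepsilon$.

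Every vertex lies in $W$ with probability at least $1/2-\varepsilon$. So every edge is cut with probability at least $1-10\varepsilon$, and $\varepsilon\ge1/30$.

**Part (b).** Associate a study with each edge $\{i,j\}$. Its marginal SCM is $Z:=X_I\oplus U$, where $I$ is uniform on $\{i,j\}$ and $U$ is an independent fair bit.

Any $r$ edges form a forest. With $D$ a uniformly chosen class of a proper two-colouring of this forest, the SCM $Z:=U\oplus\bigoplus_{i\in D}X_i$ has the required $r$ marginals and fits all the data.

Conversely, if all marginals of $h$ are within $\varepsilon$ of the given ones, then $W$ cuts every edge with probability at least $1-\varepsilon$. Hence $\varepsilon\ge1/3$.

**Part (c).** Take fair causes $X_0,X_1,\dots,X_m$ with $m$ odd. For $i\ge1$, let $\mu_i$ be the marginal of $Z:=\operatorname{maj}(X_1,\dots,X_m)$. It gives some probability $\kappa=O(m^{-1/2})$ to ID and splits the rest equally between the two constants. Let $\mu_0$ be uniform on all four response functions. The majority model fits the data.

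The data imply
$$\mathbb E\Big[(2Z-1)\sum_{i\ge1}(2X_i-1)\Big]=\mathbb E\Big|\sum_{i\ge1}(2X_i-1)\Big|.$$
So every SCM that fits the data is almost surely the majority function. In it, $X_0$ has influence 0, whereas $\gamma_0=1/2$. The defect is therefore at least $1/2$.

Now choose $m$ so large that $r\kappa\le1/2$, and let $R$ be a set of at most $r$ causes. With $U$ an independent fair bit, mix the following mechanisms:

- $Z:=X_0\oplus U$, with probability $1/2$;
- $Z:=X_i$, with probability $\kappa$ for each $i\in R\setminus\{0\}$;
- $Z:=U$, with the remaining probability.

This joint SCM has marginal $\mu_i$ for every $i\in R$. $\square$
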